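\documentclass[twocolumn,amsmath,nofootinbib]{revtex4}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\def\LL{\mathcal{L}}

\begin{document}

\title{Unique distillation of mutual information into independent latent pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Canonical Correlation Analysis (CCA) rewrites two jointly Gaussian vectors $X$ and $Y$ as independent pairs of latent variables whose mutual informations add up to $I(X,Y)$. Tegmark and Wu asked for its counterpart for non-Gaussian data and nonlinear encoders. We determine all such decompositions for every pair with finite mutual information and no common part, with no assumptions on dimension or smoothness. The pair splits into finitely or countably many \emph{prime} pairs. Apart from private noise and reparametrization, every other decomposition is obtained by grouping these primes, after rotating those that are bivariate normal with equal correlation. The main step is to construct features on which all nonlinear decompositions act as orthogonal projections. For any pair with maximal correlation below one, even with infinite information, the same method gives a canonical decomposition into a Gaussian part, a Poisson part and primes. We deduce that Gaussian rotations are the only obstruction to recovering prime sources from two nonlinear mixtures, that nearly exact encoders are close to exact ones, and that information can be distilled into independent pairs of bits only if its primes are already pairs of bits.
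\end{abstract}

\maketitle

\section{Introduction}

Two views of the same system, such as its present and its future, usually share information through several unrelated mechanisms. For example, consecutive frames of a video may be correlated through the position of a cat and, independently, through the lighting. Are these mechanisms determined by the data, or could two equally successful learners disagree about what they are?

Mathematically, we seek encoders $Z=(Z_1,Z_2,\ldots)=f(X)$ and $Z'=(Z'_1,Z'_2,\ldots)=g(Y)$ such that the pairs $(Z_i,Z'_i)$ are mutually independent and
\begin{equation}\label{goal}
I(X,Y)=\sum_i I(Z_i,Z'_i).
\end{equation}
Putting everything into one pair always works. The real questions are whether a finest solution exists and whether it is unique. If so, the terms of equation~(\ref{goal}), sorted by size, form a spectrum that belongs to the data and does not depend on the learner.

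One exception must be made. If $X=Y$ consists of two fair bits, then either bit can be replaced by their parity, so uniqueness fails. We say that $(X,Y)$ has \emph{no common part} \cite{gk} if no nonconstant variable is both a function of $X$ and a function of $Y$. This holds, for instance, whenever the joint density is positive.

Our main result, Theorem~\ref{main}, says that for every pair with finite information and no common part, a finest solution exists. It is unique except for the rotations that are already present in Gaussian CCA.

\subsection{Objectives \& relation to prior work}

Tegmark and Wu \cite{tw} pose equation~(\ref{goal}) as the non-Gaussian counterpart of CCA \cite{hotelling}, list the general case as unsolved, and ask whether the latent variables can be taken to be bits.\footnote{They display pairwise independence conditions. We require the pairs to be mutually independent, as they are in CCA. This is what makes the information in every subcollection equal to the sum of its terms.} Their Lossless Distillation Theorem replaces $X$ by the conditional distribution of $Y$, but does not separate this variable into independent pieces. Our objective is to supply that step in general.

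Classical nonlinear CCA \cite{lancaster,ace} computes the singular functions of the conditional expectation operator. These are uncorrelated but generally dependent, and do not solve equation~(\ref{goal}). Information-theoretic variants \cite{painsky,gastpar} optimize other objectives; see \cite{survey} for a survey.

The closest results concern identifiability in Independent Component Analysis (ICA), and are summarized in Table~\ref{tab}. For linear maps, independent components and subspaces are unique apart from a Gaussian part \cite{comon,gutch}. For nonlinear maps of a single view, uniqueness fails completely \cite{pajunen}. Hyv\"arinen and Morioka \cite{hm} restored it by using pairs of time steps. They assume finitely many scalar sources, smooth invertible mixing, and a mixed derivative of each log-density that neither vanishes nor factorizes. Related theorems cover multiple views and other temporal structure \cite{gresele,halva,schell}, again under smoothness and nondegeneracy conditions.

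These works assume that a decomposition of a prescribed form exists, and give sufficient conditions for recovering it. We prove existence, allow arbitrary measurable encoders and latent spaces, and describe the ambiguity exactly.

\begin{table}[h]
{\footnotesize
\begin{tabular}{|l|l|l|}
\hline
Data&Encoders&Uniqueness\\
\hline
Gaussian pair&Linear&Up to rotations \cite{hotelling}\\
One vector&Linear&Up to Gaussians \cite{gutch}\\
Smooth sources&Smooth&Under conditions \cite{hm,gresele}\\
Finite $I(X,Y)$,&Measurable&Up to rotations\\
no common part&&(Theorem~\ref{main})\\
\hline
\end{tabular}}
\caption{Uniqueness of independent latent variables.}
\label{tab}
\end{table}

Unique factorization is also known for finite connected structures \cite{mckenzie} and for metric measure spaces \cite{evans}. Our Gaussian exception resembles the Euclidean factor in de Rham's theorem \cite{lytchak}.

Several of our tools are borrowed. The spectral analysis of product sources goes back to Witsenhausen \cite{wits} and is central to \cite{snir}. Additive functions and the Gaussian--Poisson alternative come from the theory of continuous products \cite{feldman,tsirelson}, where the factors are assumed to be compatible from the outset. We also use Halmos' description of two projections \cite{halmos}. What is new is that a correlated pair supplies enough additive functions for all of its decompositions at once.

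Section~\ref{method} proves the structure theorems. Section~\ref{results} applies them to source separation, bits, time series and approximate encoders. Section~\ref{conc} discusses what remains open.

\section{Method}\label{method}

We transform the problem in the following steps:
\begin{equation}
(X,Y)\mapsto(W,W')\mapsto(V,V')\mapsto(Z,Z').
\end{equation}
The first step discards private information. The second builds two Hilbert spaces of features, and the third is linear.

All variables take values in standard Borel spaces, and all statements hold up to null sets. We write $A\simeq B$ if each of $A$ and $B$ is a measurable function of the other.

A \emph{decomposition} of $(X,Y)$ is a finite or countable family of mutually independent pairs $(Z_i,Z'_i)$, with $Z=f(X)$ and $Z'=g(Y)$, such that $X$ and $Y$ are conditionally independent given $Z$, and also given $Z'$. When $I(X,Y)<\infty$, this last requirement is equivalent to equation~(\ref{goal}), by the equality case of data processing.

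We repeatedly use one elementary fact. If $A$ and $B$ are independent, $\mathcal A\subset\sigma(A)$ and $\mathcal B\subset\sigma(B)$, then
\begin{equation}\label{fact}
\E[\phi(A)|\mathcal A\vee\mathcal B]=\E[\phi(A)|\mathcal A].
\end{equation}
In particular, $\mathcal A\vee\mathcal B=\sigma(A,B)$ forces $\mathcal A=\sigma(A)$.

\subsection{Discarding private information}

Let $W$ be the conditional distribution of $Y$ given $X$, and let $W'$ be that of $X$ given $Y$. We call $(W,W')$ the \emph{core} of $(X,Y)$. It is obtained by applying the lossless distillation of \cite{tw} to both sides.

\begin{theorem}\label{core}
{\bf (Core Theorem):} Let $(Z_i,Z'_i)$ be a decomposition of $(X,Y)$, and let $(W_i,W'_i)$ be the core of its $i^{\rm th}$ pair. Then $W\simeq(W_i)_i$ and $W'\simeq(W'_i)_i$.
\end{theorem}

\begin{proof}
The variables $\E[h(Y)|X]$, with $h$ bounded, generate $\sigma(W)$. Put $h'(Z')=\E[h(Y)|Z']$. The two conditional independences give
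\[
\E[h(Y)|X]=\E[h'(Z')|X]=\E[h'(Z')|Z],
\]
and every bounded $h'$ arises in this way. The finite products $h'=\prod_i h_i(Z'_i)$ span a dense subspace of $L^2(Z')$. For them, the right side equals $\prod_i\E[h_i(Z'_i)|Z_i]$, and these products generate $\sigma((W_i)_i)$. The argument for $W'$ is the same.
\end{proof}

A pair is \emph{reduced} if $X\simeq W$ and $Y\simeq W'$. The core is itself a decomposition with one pair, so the theorem shows that it is reduced. It also shows that every decomposition of $(X,Y)$ becomes a decomposition of the core once each pair is replaced by its own core. We may therefore work with reduced pairs.

A \emph{factor} of a reduced pair is a pair $(A,A')$ for which there is an independent pair $(B,B')$ with
\begin{equation}\label{factor}
X\simeq(A,B),\qquad Y\simeq(A',B').
\end{equation}
Factors are reduced, by Theorem~\ref{core} and equation~(\ref{fact}). A nonconstant reduced pair is \emph{prime} if its only factors are itself and the constant pair. A pair is \emph{Gaussian} if its two sides are generated by two families of variables that are jointly normal.

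\subsection{Making all decompositions linear}

Define $T:L^2(Y)\to L^2(X)$ by $Th=\E[h|X]$. Its norm on the mean-zero functions $L^2_0$ is the \emph{maximal correlation}. Until Section~\ref{finite}, we assume that $(X,Y)$ is reduced and has maximal correlation at most $r$, where $0<r<1$.

The singular functions of $T$ do not add over independent factors, since a product of singular functions of two factors is again a singular function. However, the singular value of such a product is at most $r$ times that of either ingredient. We can therefore remove all products by regressing on the more strongly correlated functions.

Let $S=(TT^*)^{1/2}$. For $j\ge0$, let $\HH_j\subset L^2_0(X)$ be the spectral subspace on which $S>r^{j+1}$, and let $\F_j$ be the $\sigma$-algebra it generates. Thus $\HH_0=0$. For $j\ge1$, define
\begin{equation}\label{features}
V_j=\overline{\{\phi-\E[\phi|\F_{j-1}]:\phi\in\HH_j\}}.
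\end{equation}
These spaces are mutually orthogonal, because $V_j\subset L^2(\F_j)\ominus L^2(\F_{j-1})$. Put $V=\bigoplus_jV_j$, and define $V'_j$ and $V'$ in the same way for $Y$.

For $v=(\phi,\psi)$ in the Hilbert space $\V=V\oplus V'$, write
\[
\xi(v)=\phi(X)+\psi(Y),\qquad\chi(v)=\E e^{i\xi(v)}.
\]
Since $\E\xi(v)^2\le2\|v\|^2$, the function $\chi$ is continuous. A \emph{splitting} is an orthogonal projection $P$ on $\V$ that preserves every $V_j$ and $V'_j$ and satisfies
\begin{equation}\label{split}
\chi(v)=\chi(Pv)\,\chi(P^\perp v)\quad\hbox{for all }v,
\end{equation}
where $P^\perp=1-P$. Let $X_P$ and $Y_P$ be the variables generated by $PV$ and $PV'$.

\begin{theorem}\label{linear}
{\bf (Linearization Theorem):} The spaces $V$ and $V'$ generate $\sigma(X)$ and $\sigma(Y)$. The map $P\mapsto(X_P,Y_P)$ is a bijection from splittings to factors, taken up to $\simeq$.
\end{theorem}

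\begin{proof}
By induction, $V_1,\ldots,V_j$ generate $\F_j$. The constants and the $\HH_j$ together span a dense subspace of $(\ker S)^\perp$, which is the closure of the range of $T$. This range generates $\sigma(W)=\sigma(X)$. The same holds for $Y$, proving the first claim.

If $P$ is a splitting, equation~(\ref{split}) says that $(X_P,Y_P)$ is independent of $(X_{P^\perp},Y_{P^\perp})$. By the first claim, it is a factor.

Conversely, suppose that equation~(\ref{factor}) holds. Carry out the construction for $(A,A')$ and $(B,B')$ with the same $r$, marking the results by superscripts. Independence gives $S=S^A\otimes S^B$, so $S$ preserves each summand of
\[
L^2_0(X)=L^2_0(A)\oplus L^2_0(B)\oplus[L^2_0(A)\otimes L^2_0(B)].
\]
If $0\le s,t\le r$ and $st>r^{j+1}$, then $s,t>r^j$. The spectral theorem therefore gives
\begin{equation}\label{bands}
\HH_j=\HH^A_j\oplus\HH^B_j\oplus M_j,
\end{equation}
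with $M_j\subset\HH^A_{j-1}\otimes\HH^B_{j-1}$. It follows that $\F_j=\F^A_j\vee\F^B_j$ for every $j$.

Thus $M_j$ consists of $\F_{j-1}$-measurable functions, and the regression in equation~(\ref{features}) annihilates it. On the other two summands, equation~(\ref{fact}) lets us perform the regression within each factor. Hence
\begin{equation}\label{additive}
V_j=V_j^A\oplus V_j^B,
\end{equation}
and likewise for $V'_j$.

The projection onto $V^A\oplus V'^{A}$ is consequently a splitting. Its factor is $(A,A')$, by the first claim and equation~(\ref{fact}). If $P$ is any splitting with this factor, take $(B,B')=(X_{P^\perp},Y_{P^\perp})$. Equation~(\ref{additive}) gives $PV\subset V^A$ and $P^\perp V\subset V^B$, so $PV=V^A$. The same holds for $V'$, so $P$ is unique.
\end{proof}

\begin{corollary}\label{gauss}
The factor $(X_P,Y_P)$ is Gaussian if and only if $\xi(v)$ is normal for every $v\in P\V$. We then call $P$ Gaussian.
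\end{corollary}

\begin{proof}
The ``if'' part is immediate. Conversely, let $\LL$ and $\LL'$ be closed, centered, jointly normal spaces generating the two sides, and let $c:\LL'\to\LL$ be the orthogonal projection. On the $n^{\rm th}$ Wiener chaos, conditional expectation acts as $c^{\otimes n}$ \cite[Ch.~4]{janson}.

Let $\LL_j$ be the spectral subspace on which $(cc^*)^{1/2}>r^{j+1}$. As in equation~(\ref{bands}), the space $\HH_j$ of this factor is the sum of $\LL_j$ and a space of functions of $\LL_{j-1}$. Thus $PV_j=\LL_j\ominus\LL_{j-1}\subset\LL$, and similarly $PV'_j\subset\LL'$.
\end{proof}

Splittings obey simple rules. If $P$ and $Q$ commute, two uses of equation~(\ref{split}) factor $\chi$ over $PQ$, $PQ^\perp$, $P^\perp Q$ and $P^\perp Q^\perp$, so these four are splittings. Complements of splittings are splittings, and so are monotone limits, by continuity of $\chi$. Hence the sum of any orthogonal family of splittings is a splitting, and the corresponding factors are mutually independent. Finally, the factors of $(X_P,Y_P)$ correspond to the splittings $Q\le P$.

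\subsection{Proof that only Gaussian factors can be mixed}

Two splittings need not commute. We now show that the part of the data on which they fail to commute is Gaussian.

We use two standard facts \cite{sato}. First, a random vector is infinitely divisible if it is distributed as the sum of each row of an array with independent entries in each row that tend to zero in probability uniformly. Second, if two linear functionals of an infinitely divisible vector are independent, then their product vanishes almost everywhere for its L\'evy measure. The second fact follows from uniqueness in the L\'evy--Khintchine formula.

\begin{theorem}\label{refine}
{\bf (Refinement Theorem):} Let $P$ and $Q$ be splittings. Let $R_1,\ldots,R_4$ project onto the four intersections of the range of $P$ or $P^\perp$ with the range of $Q$ or $Q^\perp$, and put $G=1-\sum_aR_a$. Then these five projections are splittings, they commute with $P$ and $Q$, and $G$ is Gaussian.
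\end{theorem}

\begin{proof}
By construction, the five projections commute with $P$ and $Q$ and preserve every $V_j$ and $V'_j$.

Apply equation~(\ref{split}) $n$ times, alternating between $P$ and $Q$. This gives
\begin{equation}\label{words}
\chi(v)=\prod_w\chi(wv),
\end{equation}
where $w=E_n\cdots E_1$ runs over the words with $E_k\in\{P,P^\perp\}$ for odd $k$ and $E_k\in\{Q,Q^\perp\}$ for even $k$.

\emph{All words shrink the range of $G$.} The operator $C=(P-Q)^2$ commutes with $P$ and $Q$, and $1-C=(P-Q^\perp)^2$. Direct multiplication shows that $E_kE_{k+1}E_k$ is either $CE_k$ or $(1-C)E_k$. Hence
\[
w^*w=C^l(1-C)^{n-1-l}E_1
\]
for some $l$. The kernels of $C$ and $1-C$ together make up the range of $\sum_aR_a$. For $g\in G\V$, the spectral measure $m_g$ of $C$ therefore has no mass at $0$ or $1$, and
\begin{equation}\label{null}
\max_w\|wg\|^2\le\int\max(c,1-c)^{n-1}dm_g(c)\to0.
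\end{equation}

\emph{The five parts are independent.} Fix $v$, put $g=Gv$, and let $n\ge2$. On the range of $R_a$, exactly one word $w_a$ acts as the identity and all others vanish. The four words $w_a$ are distinct. So equation~(\ref{words}) reads
\[
\chi(v)=\prod_a\chi(R_av+w_ag)\prod_{w\notin\{w_a\}}\chi(wg).
\]
By equation~(\ref{null}), the first product tends to $\prod_a\chi(R_av)$. Applying the same identity to $g$ shows that the second tends to $\chi(g)$. Thus $\chi(v)=\chi(Gv)\prod_a\chi(R_av)$, and all five projections are splittings.

\emph{The last part is Gaussian.} For $g_1,\ldots,g_d\in G\V$, apply equation~(\ref{words}) to their linear combinations. Together with equation~(\ref{null}), this shows that $(\xi(g_1),\ldots,\xi(g_d))$ is infinitely divisible.

Take $u\in PG\V$, and put
\[
a=PQu,\qquad b=PQ^\perp u,\qquad z=P^\perp Qu.
\]
Then $Qu=a+z$ and $Q^\perp u=b-z$. Because $P$ is a splitting, $\xi(z)$ is independent of $\xi(a)$ and of $\xi(b)$. Because $Q$ is a splitting, $\xi(a+z)$ is independent of $\xi(b-z)$. The L\'evy measure of $(\xi(a),\xi(b),\xi(z))$ is therefore carried by the points $(\alpha,\beta,\zeta)$ with
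\[
\alpha\zeta=\beta\zeta=(\alpha+\zeta)(\beta-\zeta)=0.
\]
These equations force $\zeta=0$, so $\xi(z)$ is normal.

Choosing $u=PQy$ with $y\in P^\perp G\V$ gives $z=C(1-C)y$. Such vectors are dense in $P^\perp G\V$, since $C(1-C)$ is self-adjoint and injective there. So $\xi$ is normal on all of $P^\perp G\V$, and by symmetry on $PG\V$. These two parts are independent, which proves that $G$ is Gaussian.
\end{proof}

\subsection{The canonical decomposition}

A \emph{Poisson pair} is built from a Poisson process of points $(t,a,b)$. Here $t\in[0,1]$, no fixed value of $t$ has positive intensity, and either of the marks $a$ and $b$ may be blank. One side records $(t,a)$ for the points with nonblank $a$. The other records $(t,b)$ for the points with nonblank $b$.

\begin{theorem}\label{canon}
{\bf (Canonical Decomposition Theorem):} A reduced pair with maximal correlation below one decomposes into
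\begin{enumerate}
\item a Gaussian factor containing all Gaussian factors,
\item its non-Gaussian prime factors, of which there are at most countably many,
\item a Poisson pair.
\end{enumerate}
Any of these may be absent, and each is unique up to $\simeq$. The factors of $(X,Y)$ are exactly the combinations of a factor of the Gaussian part, a subfamily of these primes, and the Poisson points with $t$ in a Borel set.
\end{theorem}

\begin{proof}
Choose a maximal orthogonal family of nonzero Gaussian splittings. It is countable because $\V$ is separable, and its sum $\Gamma$ is Gaussian. By maximality, no nonzero Gaussian splitting lies below $\Gamma^\perp$.

We claim that every splitting $P\le\Gamma^\perp$ commutes with every splitting $Q$. In Theorem~\ref{refine}, the product $PG$ is a Gaussian splitting below $\Gamma^\perp$, so it vanishes. Hence $P$ is a sum of two of the $R_a$, and these commute with $Q$.

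In particular, $\Gamma$ commutes with every splitting. If $Q$ is Gaussian, so is $Q\Gamma^\perp$, which must then vanish. Thus $\Gamma$ is the largest Gaussian splitting.

Let $P_1,P_2,\ldots$ be the minimal nonzero splittings below $\Gamma^\perp$. They commute, so they are mutually orthogonal, and hence countable. Put $N=\Gamma^\perp-\sum_kP_k$. For any splitting $Q$, minimality gives $QP_k\in\{0,P_k\}$, and therefore
\begin{equation}\label{all}
Q=Q\Gamma+QN+\sum_{k\in J}P_k
\end{equation}
for some set $J$. There is no minimal nonzero splitting below $N$, so the $P_k$ are exactly the non-Gaussian prime factors. Appendix~\ref{poisson} shows that $N$ gives a Poisson pair whose factors are its restrictions to Borel sets.

Conversely, each combination in the statement is a sum of orthogonal splittings. Uniqueness holds because $\Gamma$ and the $P_k$ have been described intrinsically, and they determine $N$.
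\end{proof}

\subsection{Pairs with finite information}\label{finite}

A pair with finite information and no common part can still have maximal correlation one, and $T$ need not be compact. A change of measure removes both difficulties.

Let $\mu$ be the joint law, with marginals $p$ and $q$. Finite information implies that $\mu=K(x,y)\,p\otimes q$ for a density $K$. The kernel $\sqrt K$ is then always square integrable, and we take its Doob transform.

\begin{theorem}\label{root}
{\bf (Square Root Theorem):} Let $\mu=K\,p\otimes q$ be reduced and have no common part. There is a law $\tilde\mu$ with the same null sets such that:
\begin{enumerate}
\item it is reduced and has maximal correlation below one, and its operator $\tilde T$ is Hilbert--Schmidt;
\item it has the same factors as $\mu$, with the same complements;
\item a factor is bivariate normal with correlation $\tau\in(0,1)$ under $\tilde\mu$ if and only if it is bivariate normal with correlation $2\tau/(1+\tau^2)$ under $\mu$.
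\end{enumerate}
\end{theorem}

\begin{proof}
Let $M:L^2(q)\to L^2(p)$ be the Hilbert--Schmidt operator with kernel $\sqrt K$, and let $s=\|M\|$. Since the kernel is nonnegative, there are unit vectors $a,b\ge0$ with $Mb=sa$ and $M^*a=sb$. These equations imply that the events $a(X)=0$ and $b(Y)=0$ coincide $\mu$-almost surely. There is no common part, so $a,b>0$ almost everywhere.

Define $\tilde\mu=s^{-1}a\sqrt K\,b\;p\otimes q$. Its marginals are $\tilde p=a^2p$ and $\tilde q=b^2q$. Its density with respect to their product is $\tilde K=\sqrt K/(sab)$, so
\begin{equation}\label{inverse}
\mu=s^2\tilde K^2\;\tilde p\otimes\tilde q.
\end{equation}

1. Equation~(\ref{inverse}) shows that $\tilde T$ is Hilbert--Schmidt. The maximal correlation is therefore attained. It cannot be one, since that would give a common part. The densities $K(x,\cdot)$ and $\tilde K(x,\cdot)$ determine each other through $K(x,\cdot)\propto b^2\tilde K(x,\cdot)^2$. The same holds on the other side, so $\tilde\mu$ is reduced.

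2. The operator $M/s$ is unitarily equivalent to $\tilde T$, so its top singular value is simple. If $\mu=\mu_1\otimes\mu_2$, then $M=M_1\otimes M_2$. Simplicity gives $a=a_1\otimes a_2$ and $b=b_1\otimes b_2$, whence $\tilde\mu=\tilde\mu_1\otimes\tilde\mu_2$. Conversely, if $\tilde\mu$ is a product, so is $\mu$, by equation~(\ref{inverse}).

3. By part 2, we may treat the factor by itself. For a standard normal pair with correlation $\tau$, the right side of equation~(\ref{inverse}) has density proportional to
\[
\exp\left[-\frac{(1+\tau^2)(x^2+y^2)-4\tau xy}{2(1-\tau^2)}\right],
\]
which is normal with correlation $2\tau/(1+\tau^2)$. After rescaling, every normal $\mu$ with correlation in $(0,1)$ arises in this way from a normal law $\hat\mu$. The functions $\sqrt{d\hat p/dp}$ and $\sqrt{d\hat q/dq}$ then form a singular pair of $M$. Being positive, they are not orthogonal to $a$ and $b$, so they equal $a$ and $b$. Hence $\tilde\mu=\hat\mu$.
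\end{proof}

\begin{theorem}\label{main}
{\bf (Unique Distillation Theorem):} Suppose that $I(X,Y)<\infty$ and that $(X,Y)$ has no common part. Then it has a decomposition into primes $(Z_k,Z'_k)$, which can be ordered so that
\[
I(X,Y)=\sum_kI_k,\qquad I_1\ge I_2\ge\cdots>0,
\]
where $I_k=I(Z_k,Z'_k)$. Given any other decomposition, the cores of its pairs are obtained from these primes by the following operations:
\begin{enumerate}
\item rotating among themselves the standardized bivariate normal primes that have the same correlation, using the same orthogonal matrix on both sides;
\item partitioning the primes into groups;
\item reparametrizing each side of each group invertibly.
\end{enumerate}
In particular, the sequence $I_1,I_2,\ldots$ and the non-Gaussian primes are uniquely determined.
\end{theorem}

\begin{proof}
By Theorem~\ref{core}, we may assume that $(X,Y)$ is reduced. Apply Theorem~\ref{canon} to $\tilde\mu$. Since $\tilde T$ is compact, every $V_j$ and $V'_j$ is finite-dimensional.

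If $N\ne0$, Appendix~\ref{poisson} supplies a strongly continuous path of splittings from $0$ to $N$. Its rank on each $V_j$ and $V'_j$ must be constant, which is a contradiction. So there is no Poisson part.

On the Gaussian part, $\tilde T:\Gamma V'\to\Gamma V$ is compact. It and its adjoint are injective because this factor is reduced. Its singular value decomposition splits the Gaussian part into independent bivariate normal pairs, whose correlations are positive and have finite multiplicities. Each of these pairs is prime, having a single feature on each side. Together with the $P_k$, they give a decomposition into primes.

Now take any decomposition, and replace its pairs by their cores. By Theorems~\ref{core}, \ref{linear} and~\ref{root}, these correspond to orthogonal splittings $Q_i$. Their sum is $1$, since its complement gives a factor independent of $(X,Y)$. By equation~(\ref{all}), each $P_k$ lies below exactly one $Q_i$.

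On the Gaussian part, independence says that the two sides of $Q_i$ intertwine $\tilde T$ and $\tilde T^*$. The $Q_i$ therefore split each singular subspace into orthogonal pieces, identically on both sides. Choosing a basis adapted to these pieces is operation 1. Operations 2 and 3 then produce the given decomposition.

Finally, Theorem~\ref{root} transfers these statements to $\mu$. Each prime remains independent of all the others taken together, so the primes remain mutually independent. Their informations are positive and sum to $I(X,Y)$, so they can be sorted.
\end{proof}

If there is a common part, its entropy is at most $I(X,Y)$, so it is discrete. Theorem~\ref{main} then applies to the conditional law given each value of the maximal common part.

\section{Results}\label{results}

We first illustrate the theorems on small examples, and then draw consequences for representation learning.

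\subsection{Analytic warmup examples}

Suppose that $I(X,Y)<\infty$, that $X$ has full support on a compact interval, and that the conditional law of $Y$ depends on $X$ injectively and continuously in total variation. Then the core is prime.

To see this, view $W=K(X,\cdot)$ as a point of $L^1(q)$. The support of its law is an arc. A nontrivial factorization would write $W$ as a tensor product of two independent nonconstant densities. The arc would then be homeomorphic to a product of two connected spaces with more than one point each. Such a product has no cut point, whereas an arc does.

Now let $X,Y\in[0,1]^2$ have density proportional to
\[
e^{\theta(x_1y_1+x_2y_2)},\qquad\theta\ne0.
\]
The interaction is rotation invariant, and its mixed derivatives are constant, so this example falls in the ``quasi-Gaussian'' class excluded from the componentwise theorem of \cite{hm}. Nevertheless, both coordinate pairs are prime. Neither is bivariate normal, since their variables $W$ have compact support. By Theorem~\ref{main}, they give the only nontrivial decomposition. If the uniform base measure is replaced by a standard normal one and $|\theta|<1$, then every rotation gives another.

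The Poisson part can occur when the information is infinite. Let $\Pi_0,\Pi_1,\Pi_2$ be independent unit-rate Poisson processes on $[0,1]$, and take $X=\Pi_0\cup\Pi_1$ and $Y=\Pi_0\cup\Pi_2$. This pair can be split along every Borel subset of the interval.

\subsection{Separating nonlinearly mixed sources}

Let $(S_k,S'_k)$ be mutually independent prime pairs, and let $\eta$ and $\eta'$ be noise variables independent of them and of each other. Suppose that we observe
\[
X=F(S,\eta),\qquad Y=F'(S',\eta'),
\]
where $F$ and $F'$ are unknown injective measurable maps.

\begin{theorem}
{\bf (Identifiability Theorem):} Suppose that $I(X,Y)<\infty$ and that there is no common part. Then the following are equivalent:
\begin{enumerate}
\item every decomposition of $(X,Y)$ into primes recovers the pairs $(S_k,S'_k)$, up to order and $\simeq$;
\item no two of these pairs are, up to $\simeq$, bivariate normal with the same positive correlation.
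\end{enumerate}
\end{theorem}

\begin{proof}
The sources form a decomposition into primes. Under condition 2, the rotations in Theorem~\ref{main} are only sign changes. If condition 2 fails, a rotation by $45^\circ$ gives a different decomposition into primes.
\end{proof}

The sources may be discrete, continuous or infinite-dimensional, and their number need not be known or finite. They are also accessible by linear methods: by Theorem~\ref{linear}, after computing the singular functions of $\tilde T$ and the residuals in equation~(\ref{features}), all that remains is a search for independent subspaces.

\subsection{Distillation into bits}

We can now answer the lossless form of the question about bits raised in \cite{tw}.

\begin{theorem}
{\bf (Bit Distillation Theorem):} Let $(X,Y)$ be as in Theorem~\ref{main}, and let $n\ge1$. Then $n$ independent copies of $(X,Y)$ can be decomposed into pairs of bits if and only if every prime of $(X,Y)$ is a pair of bits.
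\end{theorem}

\begin{proof}
The $n$ copies have no common part, because $\tilde\mu^{\otimes n}$ has maximal correlation below one. They decompose into $n$ copies of each prime, which proves sufficiency.

Conversely, by Theorem~\ref{main}, the core of each pair of bits is a group of these primes, possibly after rotation. Each side of a prime takes at least two values. So each nonempty group is a single binary prime.
\end{proof}

For a classification task with $c$ classes, the label alphabets of the primes have sizes whose product is at most $c$. There are therefore at most $\log_2c$ primes. In particular, an informative binary task without a common part has a single prime. It can be decomposed into bits only if the class probability $P(Y{=}1|X)$ takes just two values.

\subsection{Many views and time series}

Let $(X_t)$ be a finite or countable family of views. A factor is now a family $(A_t)$ for which there is an independent family $(B_t)$ with $X_t\simeq(A_t,B_t)$ for all $t$.

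\begin{theorem}
{\bf (Many Views Theorem):} Suppose that each $X_t$ has maximal correlation below one with the collection of all other views, and is determined by their conditional law given $X_t$. Then Theorem~\ref{canon} holds for $(X_t)$, with a Gaussian process as its Gaussian part and one Poisson mark for each view.
\end{theorem}

\begin{proof}
Construct $V^{(t)}$ from the pair $(X_t,(X_s)_{s\ne t})$. The proofs that $V^{(t)}$ generates $\sigma(X_t)$ and satisfies equation~(\ref{additive}) use reducedness only on this side.

Take $\V=\bigoplus_tV^{(t)}$, and impose equation~(\ref{split}) on vectors supported on finitely many views. Splittings preserve the span of those views, and $\chi$ is continuous on it. The proofs of Corollary~\ref{gauss}, Theorems~\ref{refine} and~\ref{canon}, and Appendix~\ref{poisson} therefore apply unchanged.
\end{proof}

For such a time series, the non-Gaussian prime source processes are identifiable even when the mixing map changes arbitrarily from one time step to the next.

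\subsection{Real-world issues}

Trained encoders are never exactly lossless or exactly independent. For encoders $Z=f(X)$ and $Z'=g(Y)$ with $m$ components each, define the \emph{defect}
\[
\Delta=I(X,Y)-I(Z,Z')+d_{\rm KL}\Big(\mu_{ZZ'}\Big\|\bigotimes_{i=1}^m\mu_{Z_iZ'_i}\Big).
\]
It is the sum of the information lost and the dependence between the pairs. The following theorem, proved in Appendix~\ref{stab}, shows that a small defect cannot produce substantially different latent variables.

\begin{theorem}\label{stable}
{\bf (Stability Theorem):} Let $I(X,Y)<\infty$, $m\ge2$ and $\epsilon>0$. There is a $\delta>0$ such that, whenever $\Delta<\delta$, some exact decomposition $(A_i,A'_i)_{i\le m}$ satisfies
\begin{align*}
\E\|\mu_{Y|Z_i}-\mu_{Y|A_i}\|_1&<\epsilon,\\
\E\|\mu_{X|Z'_i}-\mu_{X|A'_i}\|_1&<\epsilon
\end{align*}
for every $i$. The number $\delta$ does not depend on the encoders or their latent spaces.
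\end{theorem}

\section{Conclusions \& Discussion}\label{conc}

We have shown that, apart from a common part, finite mutual information has a canonical division into independent pieces. For Gaussian data these pieces are the canonical pairs of CCA. For any other data, the non-Gaussian pieces are determined individually as functions of the observations, up to reparametrization.

\subsection{Relation to autoencoders}

For a single continuous variable, independent latent coordinates always exist and are highly nonunique \cite{pajunen}. A second view changes this, because it selects the feature space $V$, which every decomposition must respect. Within $V$, nonlinear source separation has the same Gaussian ambiguity as linear source separation, and no other.

\subsection{Outlook}

Our theorems do not promise that the primes are small or numerous. A pair may have just one, as binary classification shows. It would be useful to map the tradeoff between the two terms of $\Delta$ when a prime is forced to split. We have also given no rate for $\delta$ in Theorem~\ref{stable} and no finite-sample estimator of the primes.

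Among pairs without a common part, the proofs cover those with a density $K$ and those with maximal correlation below one. Singular pairs with maximal correlation one remain open. Continuous products that are neither Gaussian nor Poisson are known to exist \cite{tsirelson}, and it would be interesting to determine whether they can arise as the information shared by two views.

\appendix

\section{The part without primes is Poisson}\label{poisson}

Suppose that $N\ne0$ in the proof of Theorem~\ref{canon}. The splittings below $N$ commute, are closed under countable Boolean operations, and include no minimal nonzero element. Choose an orthonormal basis $e_l$ of $N\V$ and positive weights $c_l$ summing to one. Then $Q\mapsto\sum_lc_l\|Qe_l\|^2$ makes these splittings a separable nonatomic probability algebra.

Every such algebra is isomorphic to the Borel subsets of $[0,1]$ modulo Lebesgue null sets \cite[\S41]{measure}. Write $N_B$ for the splitting corresponding to $B$. The path $t\mapsto N_{[0,t]}$ is strongly continuous.

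Choose dense sequences $\phi_l\in NV$ and $\psi_l\in NV'$, and put
\[
L_l(t)=(N_{[0,t]}\phi_l)(X),\quad L'_l(t)=(N_{[0,t]}\psi_l)(Y).
\]
The processes $L$ and $L'$ generate $X_N$ and $Y_N$. They start at zero, are continuous in $L^2$, and jointly have independent increments. We take versions that are right-continuous with left limits.

The L\'evy--It\^o theorem \cite[Thm.~19.2]{sato} applies to every finite subfamily. It says that the jumps form a Poisson process with no fixed jump times, and that each coordinate is the sum of a function of its own jumps and a continuous process. The continuous parts are jointly normal and independent of all the jumps.

The continuous parts of $L$ are functions of $X$, and those of $L'$ are functions of $Y$. They therefore form a Gaussian factor below $N$, which must be trivial. Hence $X_N$ is generated by the jumps of $L$, and $Y_N$ by the jumps of $L'$. The joint jumps, with marks in $\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$ and zero regarded as blank, exhibit $(X_N,Y_N)$ as a Poisson pair.

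The points with times in $B$ form a factor, say $Q_B$. We have $Q_{[0,t]}\le N_{[0,t]}$ and $Q_{(t,1]}\le N_{(t,1]}$. Both sides sum to $N$, so equality holds. Since $Q_B$ and $N_B$ are countably additive in $B$, they agree on all Borel sets. Thus every factor below $N$ is such a restriction.

\section{Nearly exact encoders are close to exact ones}\label{stab}

\begin{proof}[Proof of Theorem~\ref{stable}]
Take any sequence of encoders with $\Delta\to0$. It suffices to find a subsequence along which the stated distances to one exact decomposition tend to zero.

Regard $W=K(X,\cdot)$ and $W'=K(\cdot,Y)$ as random elements of the separable spaces $L^1(q)$ and $L^1(p)$. Then
\[
U_i=\E[W|Z_i],\qquad U'_i=\E[W'|Z'_i]
\]
are the densities of $\mu_{Y|Z_i}$ and $\mu_{X|Z'_i}$.

\emph{A limit exists.} Approximate $W$ within $\eta^2$ in mean by a simple function. Every conditional expectation of that function lies in one compact polytope. So $U_i$ is within $\eta$ of this polytope with probability at least $1-\eta$. The same holds for $U'_i$, so the laws are tight.

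Pass to a subsequence along which $(X,Y,U,U')$ converges in law, and mark the limit variables by bars. Since the law of $(X,Y)$ is fixed, test functions need only be bounded and measurable in $(X,Y)$, times a bounded continuous function of $(U,U')$. The limit has three properties:
\begin{enumerate}
\item The pairs $(\bar U_i,\bar U'_i)$ are mutually independent, by Pinsker's inequality.
\item We have $\E[W|\bar U_i]=\bar U_i$, since the identities $\E[(W-U_i)h(U_i)]=0$ pass to the limit for bounded continuous $h$. The same holds on the other side.
\item The variables $\bar U,X,Y,\bar U'$ form a Markov chain. Indeed, before the limit the joint law has density $K(x,y)$ with respect to the product of the laws of $(X,U)$ and $(Y,U')$. This identity passes to the limit on approximating $K$ in $L^1(p\otimes q)$ by bounded functions.
\end{enumerate}

\emph{The limit is lossless.} Measuring information in nats, we have $I(Z_i,Y)=\E\int U_i\ln U_i\,dq$. For $M>1$, define the nonnegative convex function
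\[
\kappa_M(t)=[t\ln(t/M)-t+M]\,1_{t>M}.
\]
The function $t\ln t-\kappa_M(t)$ is continuous with linear growth, so its integral is a bounded continuous functional of a density. By Jensen's inequality,
\[
\E\int\kappa_M(U_i)\,dq\le\E\int\kappa_M(W)\,dq,
\]
and the same bound holds for $\bar U_i$. The right side tends to zero as $M\to\infty$, because $I(X,Y)<\infty$. Therefore $I(Z_i,Y)\to I(\bar U_i,Y)$.

Expanding in two ways the divergence of $\mu_{ZZ'}$ from the product of its $2m$ marginals gives $\sum_iI(Z_i,Z'_i)\ge I(X,Y)-\Delta$. Since $I(Z_i,Y)\ge I(Z_i,Z'_i)$ and the $\bar U_i$ are independent,
\[
I(\bar U,Y)\ge\sum_iI(\bar U_i,Y)\ge I(X,Y).
\]
With property 3, this shows that $X$ and $Y$ are conditionally independent given $\bar U$, and hence that $W$ is a function of $\bar U$. Likewise, $W'$ is a function of $\bar U'$.

\emph{The limit is deterministic.} We have shown that $(\bar U_i,\bar U'_i)$ is a decomposition of the enlarged pair $((X,\bar U),(Y,\bar U'))$, whose core is $(W,W')$ by property 3. Let $(A_i,A'_i)$ be the core of $(\bar U_i,\bar U'_i)$. Theorem~\ref{core} gives $W\simeq(A_i)_i$ and $W'\simeq(A'_i)_i$. These pairs therefore form an exact decomposition of $(X,Y)$.

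Since $\bar U_i$ determines $A_i$ and is independent of $(A_j)_{j\ne i}$,
\[
\bar U_i=\E[W|\bar U_i]=\E[W|A_i].
\]
This is a function $u_i(X)$. Convergence in law of $(X,U_i)$ to $(X,u_i(X))$ now gives $\E\|U_i-u_i(X)\|_1\to0$, on approximating $u_i$ by simple functions. The same argument applies to $U'_i$.
\end{proof}

\end{document}
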